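# Test-Time Regret Rates in Meta Reinforcement Learning with Infinitely Many Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

After perfect training, a meta reinforcement learning agent knows a set of tasks and has to minimize regret over $H$ episodes of length $T$ on an unknown member of the set. Regret of order $\log H$ is attainable when the set is finite and separated, and Mutti & Tamar (2024) ask for minimal assumptions that give this rate for infinite sets. We answer the question for sets of Markov decision processes whose transition models lie in, or close to, a $d$-dimensional affine space. This covers every set of tabular tasks and every polynomially parametrized family.

We show that an explicit single-episode quantity determines the minimax test-time regret up to a factor $\mathrm{poly}(d,T)\log H$. It is the regret paid per unit of separation on the hardest $d+2$ tasks. Unlike characterizations through the decision-estimation coefficient, this one remains valid below $\sqrt H$. For semialgebraic families it yields a classification. Either a condition that we call *affordable separation* holds and the regret is $O(\log H)$, or the regret is $H^\rho$ up to one logarithm, for a computable rational $\rho\in(0,1/2]$. Every such $\rho$ occurs.

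## 1. Introduction

| Set of tasks | Regret lower bound | Regret upper bound |
|---|---|---|
| Any set of dimension $d$ | $\Gamma_H/(16(d+2)^2)$ (Thm. 4.1) | $\mathrm{poly}(d,T)(1+\Gamma_H)\log H$ (Thm. 5.1) |
| Tame, with affordable separation | | $O(\log H)$ (Thm. 6.1) |
| Tame, without affordable separation | $\Omega(H^\rho)$ (Thm. 6.1) | $O(H^\rho\log H)$ (Thm. 6.1) |
| Dimension $d$, $\lambda$-separated, reachable | | $\mathrm{poly}(d,T)\lambda^{-2}\log H$ (Prop. 6.2) |

*Table 1. Summary of the results. $\Gamma_H$ is the separation cost (Definition 2) and $\rho\in\mathbb Q\cap(0,1/2]$. No bound depends on the number of tasks.*

Meta reinforcement learning (meta RL) spends a training phase on a family of tasks in order to learn quickly on a test task from the same family. Standard RL has worst-case regret of order $\sqrt H$. A basic test of the value of training is whether complete knowledge of the family improves this rate.

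For a finite family, the rate drops to $\log H$ when any two tasks differ by a fixed margin at some reachable state-action pair (Chen et al., 2022; Mutti & Tamar, 2024). The families used in meta RL, however, are usually indexed by a continuous parameter, such as a mass, a friction coefficient, or a vector of user preferences. They contain arbitrarily close tasks, so no margin exists. The general guarantees for such families are of order $\sqrt H$ (Chen et al., 2022; Ye et al., 2023). This leaves the following problem, raised by Mutti & Tamar (2024).

> *Which infinite sets of tasks admit fast test-time rates, and what is the rate for the others?*

Our answer compares two numbers. Given a few tasks and a policy, the first is the largest regret of the policy on those tasks. The second is the largest squared Hellinger distance between the trajectory distributions that the policy induces in them. A fast rate requires a policy for which the first number is at most a constant times the second. Tasks may thus be arbitrarily close, provided that the regret spent on telling them apart shrinks in proportion.

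We prove that this requirement is also sufficient, and that it only has to be checked on $d+2$ tasks at a time. The set of tasks need not be convex, smooth, or connected, and optimal policies need not be unique.

**Contributions.**

- We define the *separation cost* $\Gamma_H$ and show that it bounds the regret of every algorithm from below (Section 4).
- We prove an upper bound that matches it up to $\mathrm{poly}(d,T)\log H$ (Section 5). Up to this factor, an infinite set is no harder than its hardest $d+2$ tasks.
- For semialgebraic families of finite dimension, we give a necessary and sufficient condition for $O(\log H)$ regret. Otherwise the regret has a computable rational exponent (Section 6.1).
- We show that all rational exponents in $(0,1/2]$ occur, that the logarithm cannot be dropped, and that pairs of tasks do not suffice (Section 6.3).

Full proofs are in Appendix A.

## 2. Problem Formulation

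**Notation.** The squared Hellinger distance is $D(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\in[0,2]$, and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$. For a signed transition kernel $q$, we set $\|q\|=\sup_{s,a}\|q(\cdot|s,a)\|_1$.

### 2.1. Markov Decision Processes

All tasks share a state space $\mathcal S$, an action space $\mathcal A$, an initial state $s_1$, a horizon $T\ge2$, and a reward $r:\mathcal S\times\mathcal A\to[0,1]$. The spaces are standard Borel, so they may be finite or continuous. Task $\theta$ has transition model $p_\theta$. An observed reward that depends on the task can be recorded in the next state.

Let $\Pi$ be the set of deterministic, non-stationary Markov policies. A policy $\pi$ induces a law $P_\theta^\pi$ on the trajectory $(s_1,\dots,s_T)$ and has value $V_\theta(\pi)=\mathbb E_\theta^\pi\sum_{t\le T}r(s_t,a_t)$. We write
$$V^*_\theta=\sup_{\pi\in\Pi} V_\theta(\pi),\qquad \Delta_\theta(\pi)=V^*_\theta-V_\theta(\pi),\qquad D^\pi(\theta,\theta')=D(P_\theta^\pi,P_{\theta'}^\pi).$$

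### 2.2. Test-Time Regret

The agent knows the set $\Theta$ of tasks and the number $H\ge2$ of episodes. An algorithm $\mathbb A$ chooses the policy $\pi_h$ of episode $h$ from the earlier trajectories and its own randomness, which also covers randomized policies. Its regret and the minimax regret are
$$R_H(\theta,\mathbb A)=\mathbb E\sum_{h=1}^H\Delta_\theta(\pi_h),\qquad R^*_H(\Theta)=\inf_{\mathbb A}\sup_{\theta\in\Theta}R_H(\theta,\mathbb A).$$

### 2.3. Infinite Sets of Tasks

We measure a set of tasks by its dimension.

**Definition 1 (Dimension).** Let $\varepsilon=(TH)^{-2}$. The set $\Theta$ has *dimension at most $d$* if there is an affine space of bounded signed kernels, of dimension at most $d$, that lies within $\|\cdot\|$-distance $\varepsilon$ of every $p_\theta$. Throughout, $m=d+2$.

The following cases show the scope of the definition.

- Any set of tabular MDPs has $d\le|\mathcal S|^2|\mathcal A|$. With finite state and action spaces, our bounds therefore need no assumption on $\Theta$.
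- Any subset of a linear mixture model $p_\theta=\sum_{i\le d}\theta_i\phi_i$ has dimension at most $d$. Polynomial dependence on $\theta$ reduces to this case by listing the monomials.
- Suppose that $\Theta\subseteq[-1,1]^k$ and that $\theta\mapsto p_\theta$ extends to a bounded holomorphic map on a complex neighborhood of the cube. Truncating its Chebyshev series gives $d=O(\log^k(TH))$. An example is $s'=f_\theta(s,a)+\text{Gaussian noise}$, with $f$ holomorphic in $\theta$ and uniformly bounded on such a neighborhood.

## 3. Previous Fast Rates

Two tasks are *$\lambda$-separated* if $\|(p_\theta-p_{\theta'})(\cdot|s,a)\|_1\ge\lambda$ for some $(s,a)$. We call a tabular task *reachable* if each state can be visited before step $T$ with probability at least $1/2$.

For $M$ reachable and pairwise separated tasks, the elimination algorithm of Chen et al. (2022), in the episodic form of Mutti & Tamar (2024), has regret $\tilde O(TM^2/\lambda^4)$. The latter paper gives a lower bound linear in $M$. It also improves the upper bound when the tasks have clusters, a tree structure, or a few revealing policies. For finite separated sets of bandits, Mutti et al. (2025) replace $M$ with a classification coefficient.

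These algorithms identify the task and then commit to its optimal policy. Each identification episode is charged the worst possible regret, which is harmless when there are few of them. On a continuum, identification never ends. The analysis must instead track how the regret of an informative episode decreases as the remaining tasks come closer together.

## 4. A Lower Bound through the Cost of Separation

For a finite nonempty $U\subseteq\Theta$, let
$$\Delta_U(\pi)=\max_{\theta\in U}\Delta_\theta(\pi),\qquad D_U(\pi)=\max_{\theta,\theta'\in U}D^\pi(\theta,\theta').$$

**Definition 2 (Separation cost).**
$$\gamma_H(U)=\inf_{\pi\in\Pi}\frac{\Delta_U(\pi)}{D_U(\pi)+1/H},\qquad \Gamma_H=\sup_{U\subseteq\Theta,\ |U|\le m}\gamma_H(U).$$

After about $1/(D_U(\pi)+1/H)$ episodes of $\pi$, either two tasks of $U$ have become distinguishable or the interaction is over. Hence $\gamma_H(U)$ is the regret paid until one of these two events occurs.

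**Theorem 4.1 (Lower bound).** Every set $U$ of at most $m$ tasks satisfies $R_H^*(U)\ge\gamma_H(U)/(16m^2)$. Consequently,
$$R_H^*(\Theta)\ \ge\ \frac{\Gamma_H}{16m^2}.$$

### 4.1. Proof Sketch

We stop the algorithm when the sum of $D_U(\pi_h)+1/H$ reaches $1/(4m)$. By that time, the regrets of the deployed policies, added over the tasks of $U$, are at least $\gamma_H(U)/(4m)$. The data that determined those policies have nearly the same law in all tasks of $U$. So some task incurs its share of the regret when it is the test task.

## 5. A Matching Upper Bound: $d+2$ Tasks Are Enough

Our main result shows that the obstruction of Section 4 is the only one.

**Theorem 5.1 (Upper bound).** There is an absolute constant $C$ such that every set of tasks of dimension at most $d$ satisfies
$$R_H^*(\Theta)\ \le\ (mT)^C\,(1+\Gamma_H)\,\log H .$$

Combining the two theorems reduces infinite sets to small finite ones. After enlarging $C$,
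$$\sup_{|U|\le d+2}R_H^*(U)\ \le\ R_H^*(\Theta)\ \le\ (mT)^C\log H\,\Big(1+\sup_{|U|\le d+2}R_H^*(U)\Big).$$
For the holomorphic families of Section 2.3, the two theorems match up to a polylogarithmic factor in $H$.

### 5.1. The Algorithm

We first embed the tasks in $\mathbb R^m$. Take an Auerbach basis $(\phi_i)$ of the directions of the affine space in Definition 1, so that both the basis vectors and their coordinate functionals have norm one. There are then a kernel $\bar\phi$ with $\|\bar\phi\|\le2$ and vectors $x(\theta)\in[-1,1]^d$ such that
$$\Big\|p_\theta-\bar\phi-4\sum_i x_i(\theta)\phi_i\Big\|\le\varepsilon. \tag{1}$$
Define
$$z_\theta=\big(1,\ x(\theta),\ V^*_\theta/T\big)\in[-1,1]^m .$$
The last coordinate absorbs the nonlinear dependence of the optimal value on the task.

A *spanner* of a finite set of tasks is a subset of at most $m$ of them such that every $z_\theta$ in the set is a combination of their vectors with coefficients in $[-1,1]$. A basis of maximal volume is a spanner, by Cramer's rule (Awerbuch & Kleinberg, 2008).

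The algorithm keeps a posterior $\mu$ on a finite net $\Theta_0\subseteq\Theta$. An unlikely task can dominate the expected regret if it lies far from the others, so we reweight the posterior by leverage:
$$\Sigma_\mu=\varepsilon^2I+\mathbb E_\mu[z_\theta z_\theta^\top],\qquad \sigma(\theta)=\frac{\mu(\theta)}m\Big(z_\theta^\top\Sigma_\mu^{-1}z_\theta+\varepsilon^2\operatorname{tr}\Sigma_\mu^{-1}\Big).$$
These weights sum to $\operatorname{tr}(\Sigma_\mu^{-1}\Sigma_\mu)/m=1$.

**Definition 3 (Core).** Let $\alpha=1/(8m^2)$. A task $\theta\in\Theta_0$ is in the *core* of $\mu$ if, for every $N\subseteq\Theta_0$ with $\sigma(N)\ge1-\alpha$, we can write $z_\theta=\sum_{\theta'\in N}c_{\theta'}z_{\theta'}$ with $\|c\|_1\le m$.

**Algorithm 1: Span-then-Separate**

1. **Input:** a finite set $\Theta_0\subseteq\Theta$, a prior $\mu$ on $\Theta_0$, and a constant $K$.
2. **While** episodes remain, run the following *phase*:
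   - Let $U$ be a spanner of the core of $\mu$.
   - Choose $\pi$ with $\Delta_U(\pi)\le(1+\Gamma_H)(D_U(\pi)+1/H)$.
   - Play $\pi$ for $n=\lceil K/(D_U(\pi)+1/H)\rceil$ episodes, or until none remain.
   - Replace $\mu$ with its posterior.

One policy is fixed in advance for each $U$. After an observation of zero likelihood, the algorithm acts arbitrarily. The algorithm behind Theorem 5.1 draws its prior from a finite list computed at training time and then runs Algorithm 1.

### 5.2. Proof Sketch

The gap $\Delta_\theta(\pi)$ is linear in $z_\theta$ up to an error of the order of a *squared* Hellinger distance. The tasks of $U$ span the posterior with coefficients of bounded second moment. Therefore a phase costs $\mathrm{poly}(m,T)(1+\Gamma_H)$ in expectation.

Each phase also lowers the potential
$$\Phi(\mu)=\mathrm{Ent}(\mu)+\log\det\Sigma_\mu$$
by $1/\mathrm{poly}(m)$ in expectation, where $\mathrm{Ent}$ is the Shannon entropy. If it did not, almost all of the $\sigma$-mass would sit on tasks that the phase cannot tell apart. The same would then hold for the core, contradicting the choice of $n$.

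The potential has range $\mathrm{poly}(m,T)\log H$. No phase needs to succeed with probability $1-1/H$, which is why only one logarithm appears.

## 6. Affordable Separation: Classifying the Rates

**Definition 4 (Affordable separation).** The set $\Theta$ has *affordable separation* if there is $c<\infty$ such that, for every $U\subseteq\Theta$ with $|U|\le d+2$ and every $\delta>0$, some policy satisfies
$$\Delta_U(\pi)\le c\,D_U(\pi)+\delta .$$

This condition does not involve $H$, and it is equivalent to $\sup_H\Gamma_H<\infty$. Indeed, $\delta=c/H$ gives $\Gamma_H\le c$. Conversely, if $\Gamma_H<c$ for all $H$, it suffices to take $H\ge c/\delta$. By Theorem 5.1, the condition gives $O(\log H)$ regret for every set of fixed finite dimension. We now show that it is also necessary for algebraically described families.

### 6.1. Meta RL with Tame Families

A set is semialgebraic if it is a Boolean combination of finitely many polynomial inequalities. A function is semialgebraic if its graph is.

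**Definition 5 (Tame family).** A family of tasks is *tame* if:

- $\mathcal S$ is finite, and $\mathcal A$ and $\Theta$ are semialgebraic sets;
- the functions $a\mapsto r(s,a)$ and $(\theta,a)\mapsto p_\theta(s'|s,a)$ are semialgebraic;
- the kernels $p_\theta$ lie in an affine space of finite dimension $d$.

The last requirement is automatic if $\mathcal A$ is finite or if $p_\theta$ is a polynomial in $\theta$ of bounded degree.

**Theorem 6.1 (Classification).** For a tame family, exactly one of the following holds.

1. Separation is affordable, and $R_H^*(\Theta)=O(\log H)$.
2. Separation is not affordable, and there is a rational $\rho\in(0,1/2]$ such that $R_H^*(\Theta)=\Omega(H^\rho)$ and $R_H^*(\Theta)=O(H^\rho\log H)$.

Given $d$ and a description of the family with rational coefficients, one can decide which case holds and compute $\rho$.

In particular, a tame family with regret $H^{o(1)}$ has regret $O(\log H)$. A minimax rate such as $\log^2H$ is impossible.

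Apart from the last sentence, the theorem also holds with "globally subanalytic" in place of "semialgebraic". This includes every tabular family parametrized real-analytically by a compact box.

### 6.2. Checking the Condition

**Proposition 6.2.**

(a) Suppose that the tasks are tabular and reachable, and that any $d+2$ or fewer of them either share an optimal policy or include a $\lambda$-separated pair. Then $\Gamma_H\le32T^2/\lambda^2$.

(b) Suppose that each task has an optimal policy $\pi_\theta$ such that $\Delta_{\theta'}(\pi_\theta)\le c\,D^{\pi_\theta}(\theta,\theta')$ for all $\theta'$. Then $\Gamma_H\le c$.

(c) Suppose that $L^{-1}\mathrm{dist}(\pi,\pi_\theta)^2\le\Delta_\theta(\pi)\le L\,\mathrm{dist}(\pi,\pi_\theta)^2$ for some metric on $\Pi$. Then $\Gamma_H\le9L^2\sup_{|U|\le2}\gamma_H(U)$.

Part (a) extends the known fast rate under separation to infinite sets, with the dimension in place of the number of tasks.

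Part (b) needs no margin. For example, let tasks and actions be unit vectors, and let the reward be Bernoulli with mean $(1+\langle\theta,a\rangle)/2$. Then (b) holds with $c=1$, so the regret is $O(\log H)$. Lumbreras & Tomamichel (2024) give polylogarithmic bounds for vanishing-noise models of this kind.

Part (c) says that pairs of tasks determine the rate when the regret grows quadratically around a unique optimal policy.

### 6.3. Sharpness

**Proposition 6.3.**

(a) For every rational $\rho\in[0,1/2]$, there is a tame family with two actions and $\Gamma_H\asymp H^\rho$. If $\rho<1/2$, its regret is $\Omega\big(H^\rho(\log H)^{1-\rho}\big)$.

(b) For every $d\ge2$, there is a tame family of dimension $d$ with regret $\Omega(\sqrt H)$ in which any $d-1$ tasks share an optimal policy.

(c) There is a semialgebraic family of infinite dimension with regret $H$ and $\gamma_H(U)\le1/2$ for every finite $U$.

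By (a), all the exponents in Theorem 6.1 occur, and the rate need not be a pure power. The case $\rho=0$ shows that the factor $\log H$ in Theorem 5.1 is necessary. By (b), the subsets in Definition 2 must have size linear in $d$. By (c), the dimension assumption cannot be removed.

## 7. Related Works

The closest results in form are those of Liu (2026a,b) on adaptive linear-quadratic control. The first separates logarithmic from square-root local minimax regret through an identifiability condition. The second treats LQG control on fixed parameter sets and, under its assumptions, obtains either logarithmic regret or a rational power, with bounds that match up to constants. Its exponent comes from comparing pairs of systems. That setting is non-episodic and is not a special case of ours. Proposition 6.3 shows that general MDPs behave differently: pairs do not determine the rate, and fractional powers of $\log H$ appear in the lower bound.

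A contrast between logarithmic and square-root regret is also known in dynamic pricing (Broder & Rusmevichientong, 2012). The best-known classification of regret rates is that of finite partial monitoring games (Bartók et al., 2014).

The decision-estimation coefficient (Foster et al., 2021, 2023) bounds minimax regret for general model classes by trading regret against Hellinger information. The separation cost belongs to this line of ideas, as does the information ratio of Russo & Van Roy (2016). The regret characterization of Foster et al. (2023) carries an additive term of order $\sqrt H$, so it does not distinguish the rates in Theorem 6.1. Our characterization applies to a narrower class of models and holds at all scales. Worst-case bounds for linear mixture MDPs (Zhou et al., 2021) are likewise of order $\sqrt H$.

Instance-dependent theory (Graves & Lai, 1997; Wagenmaker & Foster, 2023) studies the coefficient of $\log H$ at a fixed task. On an infinite set, that coefficient and the lower-order terms can be unbounded across tasks, so they do not give the worst-case rate.

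Our upper bound uses several known tools:

- the passage from Bayesian to minimax regret (Bubeck et al., 2015);
- entropy and log-determinant potentials (Russo & Van Roy, 2016; Dani et al., 2008);
- tests between Hellinger balls (Le Cam, 1973; Birgé, 1983);
- a leave-one-out argument of the kind used for inference dimension (Kane et al., 2017).

The new steps are the construction of the core and the proof that separating its spanner always lowers the potential.

## 8. Conclusion

For a finite-dimensional set of tasks, the test-time regret is governed by the cost of separating $d+2$ of them. For tame families, bounded cost is exactly the condition for a fast rate, and unbounded cost forces a rational power of $H$.

The results are statistical. We have not optimized the polynomial in $d$ and $T$, and the algorithm uses a net of size exponential in $d$. We also leave open the exact logarithmic factors within each case of Theorem 6.1, including which families have bounded regret.

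## A. Missing Proofs

We use that $\sqrt D$ is a metric, that $D$ is convex and satisfies the data-processing inequality, and that $\int\sqrt{dP\,dQ}=1-D(P,Q)/2$. We also use
$$\mathrm{TV}(P,Q)^2\le D(P,Q),\qquad |\mathbb E_Pf-\mathbb E_Qf|^2\le2D(P,Q)\,(\mathbb E_Pf^2+\mathbb E_Qf^2), \tag{2}$$
$$\mathbb E_Pf\le2\,\mathbb E_Qf+2\|f\|_\infty D(P,Q)\qquad\text{for } f\ge0. \tag{3}$$
The bounds in (2) follow from Cauchy–Schwarz. The bound (3) follows from $p\le2q+2(\sqrt p-\sqrt q)^2$.

The symbol $\kappa$ denotes a positive quantity that depends only on $m$ and $T$ and is at most a fixed power of $mT$. Its value may change between occurrences.

### A.1. Proof of Theorem 4.1

Fix an algorithm and a task $\theta_0\in U$. Let $\gamma=\gamma_H(U)$ and $b=1/(4m)$. Let $\tau$ be the first $h$ such that
$$\sum_{k\le h}\big(D_U(\pi_k)+1/H\big)\ge b.$$
Then $\tau\le H$. Define $X_\theta=\min\{b\gamma,\ \sum_{k\le\tau}\Delta_\theta(\pi_k)\}$. By the definition of $\gamma$, we have $\sum_{k\le\tau}\Delta_U(\pi_k)\ge b\gamma$. Hence $\sum_{\theta\in U}X_\theta\ge b\gamma$ on every run.

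Each $X_\theta$ is a function of the algorithm's randomness and the first $\tau-1$ trajectories. Let $Q_\theta$ be the law of these data in task $\theta$. Let $L_k$ be the likelihood ratio of $\theta$ to $\theta_0$ for trajectory $k$. The event $\{k<\tau\}$ is determined before trajectory $k$ is drawn. Therefore, under $\theta_0$,
$$\prod_{k<\tau}\frac{\sqrt{L_k}}{1-D^{\pi_k}(\theta,\theta_0)/2}$$
is the final value of a martingale of mean one. The product of the denominators is at least $1-b/2$. It follows that $\int\sqrt{dQ_\theta\,dQ_{\theta_0}}\ge1-b/2$, that is, $D(Q_\theta,Q_{\theta_0})\le b$.

By (3),
$$b\gamma\le\sum_{\theta\in U}\mathbb E_{\theta_0}X_\theta\le\sum_{\theta\in U}\big(2\,\mathbb E_\theta X_\theta+2b^2\gamma\big)\le2m\max_{\theta\in U}R_H(\theta,\mathbb A)+\frac{b\gamma}2 .$$
So the maximum regret is at least $b\gamma/(4m)=\gamma/(16m^2)$. ∎

### A.2. Proof of Theorem 5.1

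The proof relies on Lemmas A.1–A.4, which follow it.

**The net.** Partition $[-1,1]^m$ into cubes of side at most $\varepsilon/m$. Let $\Theta_0$ contain one task from each cube that contains some $z_\theta$. Then $\log|\Theta_0|\le\kappa\log H$.

By (1), every $\theta\in\Theta$ has a representative $\theta'\in\Theta_0$ with $\|p_\theta-p_{\theta'}\|\le6\varepsilon$ and $|V^*_\theta-V^*_{\theta'}|\le T\varepsilon$. For any algorithm, the laws of the entire interaction in the two tasks are within total variation $3TH\varepsilon$. The total reward is at most $TH$. So the two regrets differ by at most $3(TH)^2\varepsilon+HT\varepsilon\le4$, and it suffices to control the regret on $\Theta_0$.

**Regret of one phase.** Run Algorithm 1 with the constant $K\le\kappa$ of Lemma A.4, and draw the test task from the prior. At the start of a phase, the task has conditional law $\mu$. Lemmas A.1(b) and A.2 give
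$$\mathbb E_\mu\Delta_\theta(\pi)\le\kappa\big(\Delta_U(\pi)+D_U(\pi)+\varepsilon\big)\le\kappa(1+\Gamma_H)\big(D_U(\pi)+1/H\big).$$
Since $n(D_U(\pi)+1/H)\le K+3$, the conditional expected regret of the phase is at most $\kappa(1+\Gamma_H)$.

**Number of phases.** Call a phase complete if its $n$ episodes fit in the remaining time. This is known when the phase starts, and at most one phase is incomplete.

We have $0\le\mathrm{Ent}(\mu)\le\log|\Theta_0|$ and $\varepsilon^{2m}\le\det\Sigma_\mu\le2^m$. Thus $\Phi$ takes values in an interval of length $\kappa\log H$. By Lemma A.4, each complete phase lowers $\Phi$ by at least $\alpha^2/8$ in conditional expectation. The expected number of phases is therefore at most $\kappa\log H$.

Hence, for every prior $\mu$, Algorithm 1 started at $\mu$ has Bayesian regret at most $\beta:=\kappa(1+\Gamma_H)\log H$.

**From priors to the worst case.** Let $v_\mu\in\mathbb R^{\Theta_0}$ be the vector of regrets of Algorithm 1 started at $\mu$. We have shown that $\langle\mu,v_\mu\rangle\le\beta$.

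Suppose that the convex hull of these vectors misses the open set $\{v:\max_\theta v(\theta)<\beta+1\}$. A separating hyperplane then gives a prior $\nu$ with $\langle\nu,v_\mu\rangle\ge\beta+1$ for every $\mu$. This fails at $\mu=\nu$. So a finite mixture of these algorithms has regret below $\beta+1$ on every task of $\Theta_0$. ∎

**Lemma A.1 (Transfer).** Let $U=\{\theta_0,\dots,\theta_k\}$ contain at most $m$ tasks, and let $\pi$ be a policy. Suppose that $z_\theta=\sum_jc_jz_{\theta_j}+e$ and $B\ge\max\{1,\|c\|_1\}$. Put $\mathrm{err}=B^2(D_U(\pi)+\varepsilon)+\|e\|_1$. Then:

(a) $D^\pi(\theta,\theta_0)\le\kappa\,\mathrm{err}$.

(b) $\Delta_\theta(\pi)\le2B\,\Delta_U(\pi)+\kappa\,\mathrm{err}$.

(c) Suppose also that $e=0$ and $z_{\theta'}=\sum_jc'_jz_{\theta_j}$, where $\|c'\|_1\le B$ and $\|c-c'\|_1\le\zeta B$ for some $\zeta\le1$. Then $D^\pi(\theta,\theta')\le\kappa B^4(\zeta D_U(\pi)+\varepsilon)$.

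*Proof.* We abbreviate $\theta_j$ to $j$ in subscripts.

*Step 1: trajectories and transitions.* Define
$$h_{\theta,\theta'}(s,a)=D\big(p_\theta(\cdot|s,a),p_{\theta'}(\cdot|s,a)\big),\qquad \ell(\theta,\theta')=\sum_{t<T}\mathbb E^\pi_{\theta'}\,h_{\theta,\theta'}(s_t,a_t).$$
For any two tasks,
$$D^\pi(\theta,\theta')/T\ \le\ \ell(\theta,\theta')\ \le\ 4T\,D^\pi(\theta,\theta'). \tag{4}$$

To see this, let $Q_t$ be the trajectory law that uses $\theta'$ for the first $t$ transitions and $\theta$ afterwards. The $t$-th term of $\ell$ equals $D(Q_{t-1},Q_t)$. The triangle inequality and Cauchy–Schwarz give the left inequality.

For the right inequality, restrict all laws to $(s_1,\dots,s_{t+1})$. This preserves $D(Q_{t-1},Q_t)$ and turns $Q_t$ into $P^\pi_{\theta'}$. Both restricted laws $Q_{t-1}$ and $Q_t$ are within $D^\pi(\theta,\theta')$ of the restriction of $P_\theta^\pi$. So the $t$-th term is at most $4D^\pi(\theta,\theta')$.

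*Step 2: one transition.* The first coordinate of $z_\theta$ shows that $|1-\sum_jc_j|\le\|e\|_1$. Together with (1) and the last coordinate, this gives
$$p_\theta=p_0+\sum_jc_j(p_j-p_0)+\xi,\qquad \|\xi\|\le5\|e\|_1+2B\varepsilon, \tag{5}$$
$$\Big|V_\theta^*-V_0^*-\sum_jc_j(V_j^*-V_0^*)\Big|\le T\|e\|_1. \tag{6}$$

Suppose that $p_{\theta'}=p_0+\sum_jc'_j(p_j-p_0)+\xi'$, with $\|c'\|_1\le B$, $\|c-c'\|_1\le\zeta B$ and $\zeta\le1$. We claim that, at every $(s,a)$,
$$h_{\theta,\theta'}\le36\,\zeta B^2\sum_jh_{j,0}+3\|\xi\|+3\|\xi'\|. \tag{7}$$

Take densities with respect to a common dominating measure, and let $y_j$ be the density of $p_j(\cdot|s,a)$ at a given point. Set
$$y=y_0+\sum_jc_j(y_j-y_0),\qquad y'=y_0+\sum_jc'_j(y_j-y_0),\qquad w=B\max_j|y_j-y_0|.$$
Both $y$ and $y'$ are within $w$ of $y_0$, and $|y-y'|\le\zeta w$. Write $y_+=\max\{y,0\}$. If $w=0$, then $y=y'$. Otherwise,
$$\big(\sqrt{y_+}-\sqrt{y'_+}\big)^2\le\frac{3\zeta w^2}{w+y_0}\le12\,\zeta B^2\sum_j\big(\sqrt{y_j}-\sqrt{y_0}\big)^2 .$$
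For the first inequality there are two cases.

- If $w\ge y_0/2$, the left side is at most $|y-y'|\le\zeta w$.
- If $w<y_0/2$, then $y,y'\ge y_0/2$, and the left side is at most $\zeta^2w^2/(2y_0)$.

The second inequality uses $B\ge1$ and $(\sqrt{y_j}+\sqrt{y_0})^2\le4(|y_j-y_0|+y_0)$.

Finally, the true density $\hat y$ of $p_\theta$ satisfies $(\sqrt{\hat y}-\sqrt{y_+})^2\le|\hat y-y|$, whose integral is at most $\|\xi\|$. The same holds for $\theta'$. Combining the three terms and integrating proves (7).

*Step 3: parts (a) and (c).* Apply (7) with $\theta'=\theta_0$, $c'=0$, $\xi'=0$ and $\zeta=1$. Taking expectations under $\theta_0$ and using (4) and (5), we obtain
$$\ell(\theta,\theta_0)\le\kappa\,\mathrm{err}. \tag{8}$$
By (4), this proves (a).

For (c), inequality (3), bound (4) and part (a) give
$$\mathbb E_{\theta'}^\pi h_{j,0}(s_t,a_t)\le2\,\mathbb E_0^\pi h_{j,0}(s_t,a_t)+4D^\pi(\theta',\theta_0)\le\kappa B^2(D_U(\pi)+\varepsilon).$$
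Take the expectation of (7) under $\theta'$, sum over $t$, and apply (4). This proves (c).

*Step 4: linearizing the value.* Let $V^\pi_{\theta,t}$ be the value function from step $t$. The simulation identity states that
$$V_\theta(\pi)-V_0(\pi)=\sum_{t<T}\mathbb E_0^\pi\int V^\pi_{\theta,t+1}\,d(p_\theta-p_0)(\cdot|s_t,a_t).$$
Define the linear functional
$$\Lambda(q)=\sum_{t<T}\mathbb E_0^\pi\int V^\pi_{0,t+1}\,dq(\cdot|s_t,a_t),$$
which satisfies $|\Lambda(q)|\le T^2\|q\|$. We claim that every task satisfies
$$\big|V_\theta(\pi)-V_0(\pi)-\Lambda(p_\theta-p_0)\big|\le4T^3\,\ell(\theta,\theta_0). \tag{9}$$

Write $\ell=\ell(\theta,\theta_0)$ and $g=V^\pi_{\theta,t+1}-V^\pi_{0,t+1}$. The $t$-th term of the difference in (9) is $\mathbb E_{\nu'}g-\mathbb E_\nu g$. Here $\nu$ is the law of $s_{t+1}$ in task $\theta_0$, and $\nu'$ is its law when only transition $t$ uses $p_\theta$. Thus $D(\nu,\nu')\le\ell$.

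Apply (2) and (4) to the rest of the episode, started from $s_{t+1}=s$. This gives
$$g(s)^2\le T^3\,\mathbb E_0^\pi\Big[\sum_{t<t'<T}h_{\theta,0}(s_{t'},a_{t'})\,\Big|\,s_{t+1}=s\Big].$$
Hence $\mathbb E_\nu g^2\le T^3\ell$. Since $|g|\le T$, inequality (3) gives $\mathbb E_{\nu'}g^2\le4T^3\ell$. By (2), $|\mathbb E_{\nu'}g-\mathbb E_\nu g|\le\sqrt{10}\,T^{3/2}\ell$. Summing over $t$ proves (9).

Now apply (9) to $\theta$ and to each $\theta_j$, and use the linearity of $\Lambda$ in (5). With (4), (6) and (8), we get
$$\Big|\Delta_\theta(\pi)-\Delta_0(\pi)-\sum_jc_j\big(\Delta_j(\pi)-\Delta_0(\pi)\big)\Big|\le\kappa\,\mathrm{err}.$$
Every $\Delta_j(\pi)$ lies in $[0,\Delta_U(\pi)]$, so (b) follows. ∎

**Lemma A.2 (The core spans the posterior).** The core of $\mu$ is nonempty. If $U=\{\theta_j\}$ is a spanner of it, every task has a representation $z_\theta=\sum_jc_j(\theta)z_{\theta_j}+e(\theta)$ with
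$$\mathbb E_\mu\|c(\theta)\|_1^2\le2m^3,\qquad \mathbb E_\mu\|e(\theta)\|_1\le2m^2\varepsilon .$$

*Proof.* Let $G$ be the core. Draw $L=4m^2$ independent tasks from $\sigma$. Call a draw isolated if its vector is not a combination of the other $L-1$ vectors with coefficients of $\ell_1$-norm at most $m$. A draw outside a spanner of the sample is not isolated, so at most $m$ draws are isolated. By symmetry, the first draw is isolated with probability at most $m/L$.

Suppose that the first draw is outside $G$. Then some set $N$ with $\sigma(N)\ge1-\alpha$ violates Definition 3 for it. All the other draws lie in $N$ with probability at least $1-L\alpha=1/2$, and in that case the first draw is isolated. Therefore
$$\sigma(\Theta_0\setminus G)\le2m/L=1/(2m).$$
In particular, $G$ is nonempty.

Since $zz^\top\preceq(z^\top\Sigma_\mu^{-1}z)\,\Sigma_\mu$ for every $z$,
$$\sum_{\theta\notin G}\mu(\theta)z_\theta z_\theta^\top\preceq m\,\sigma(\Theta_0\setminus G)\,\Sigma_\mu\preceq\tfrac12\Sigma_\mu .$$
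Let $Z$ be the matrix with columns $z_{\theta_j}$, and let $W=\varepsilon^2I+ZZ^\top$. For $\theta\in G$, the spanner property gives $z_\theta z_\theta^\top\preceq mZZ^\top$. Together, these bounds yield $\Sigma_\mu\preceq2mW$.

Set $c(\theta)=Z^\top W^{-1}z_\theta$ and $e(\theta)=\varepsilon^2W^{-1}z_\theta$. Then $z_\theta=Zc(\theta)+e(\theta)$, and
$$\mathbb E_\mu\big[\|c(\theta)\|_2^2+\varepsilon^{-2}\|e(\theta)\|_2^2\big]=\mathbb E_\mu\big[z_\theta^\top W^{-1}z_\theta\big]\le\operatorname{tr}(W^{-1}\Sigma_\mu)\le2m^2 .$$
Both claims follow from $\|\cdot\|_1^2\le m\|\cdot\|_2^2$. ∎

In the next two lemmas, $\pi$ is a fixed policy and $n\le H$. Write $\mathbf P_\theta=(P_\theta^\pi)^{\otimes n}$. For a distribution $\nu$ on $\Theta_0$, write $\mathbf P_\nu=\sum_\theta\nu(\theta)\mathbf P_\theta$.

**Lemma A.3 (Testing).** There is $K_1\le\kappa$ such that, for every $\theta_\circ\in\Theta_0$ and every distribution $\nu$ on $\Theta_0$,
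$$\nu\{\theta:D^\pi(\theta,\theta_\circ)>K_1/n\}\le\mathrm{TV}(\mathbf P_{\theta_\circ},\mathbf P_\nu)+\alpha/2 .$$

*Proof.* Let $F$ be the set on the left, and let $Q=\sum_{\theta\in F}\nu(\theta)\mathbf P_\theta$. Since $Q\le\mathbf P_\nu$, considering the event $\{dQ>d\mathbf P_{\theta_\circ}\}$ gives
$$\mathrm{TV}(\mathbf P_{\theta_\circ},\mathbf P_\nu)\ge\nu(F)-\int\min\{dQ,d\mathbf P_{\theta_\circ}\}\ge\nu(F)-\int\sqrt{dQ\,d\mathbf P_{\theta_\circ}} .$$
It remains to bound the last integral by $\alpha/2$.

Split $F$ into shells $\{u<D^\pi(\theta,\theta_\circ)\le2u\}$, where $u=2^iK_1/n$ and $i\ge0$. A spanner $U'$ of a nonempty shell has $D_{U'}(\pi)\le8u$. Partition the shell into cells by placing its coefficient vectors in cubes of side $\zeta$.

By Lemma A.1(c) with $B=m$, two tasks in one cell satisfy $D^\pi(\theta,\theta')\le\kappa(\zeta u+\varepsilon)$. Also $\varepsilon\le1/n\le u/K_1$. So this distance is at most $u/4$ once $1/\zeta$ and $K_1$ are sufficiently large fixed powers of $mT$. Each shell then has at most $e^\kappa$ cells, and this bound does not depend on $K_1$.

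By convexity and the triangle inequality, every mixture $P$ of the laws $P^\pi_\theta$ in a cell has $D(P,P^\pi_{\theta_\circ})\ge u/4$. Hence $\int\sqrt{dP\,dP^\pi_{\theta_\circ}}\le1-u/8$.

Now consider a mixture of the product laws $\mathbf P_\theta$ in a cell. The conditional law of each trajectory, given the earlier ones, is a mixture $P$ of the kind just considered. Integrating one trajectory at a time bounds the contribution of the cell by $e^{-nu/8}$. The square root is subadditive, so
$$\int\sqrt{dQ\,d\mathbf P_{\theta_\circ}}\le\sum_{i\ge0}\exp\big(\kappa-2^iK_1/8\big)\le\alpha/2$$
when $K_1$ is a sufficiently large fixed power of $mT$. ∎

**Lemma A.4 (Progress).** There is a choice of $K\le\kappa$ with the following property. If a complete phase of Algorithm 1 starts at $\mu$ and ends at $\mu'$, and the task has law $\mu$, then $\mathbb E\,\Phi(\mu')\le\Phi(\mu)-\alpha^2/8$.

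*Proof.* The expected decrease in entropy is the mutual information $\mathbb E_{\theta\sim\mu}\mathrm{KL}(\mathbf P_\theta\|\mathbf P_\mu)$.

For the determinant, Bayes' rule and the definition of $\sigma$ give
$$\frac1m\operatorname{tr}(\Sigma_\mu^{-1}\Sigma_{\mu'})=\sum_\theta\sigma(\theta)\frac{d\mathbf P_\theta}{d\mathbf P_\mu}=\frac{d\mathbf P_\sigma}{d\mathbf P_\mu}.$$
The inequality of arithmetic and geometric means then yields
$$\log\det\Sigma_{\mu'}-\log\det\Sigma_\mu\le m\log\frac{d\mathbf P_\sigma}{d\mathbf P_\mu}.$$
Taking expectations under $\mathbf P_\mu$,
$$\Phi(\mu)-\mathbb E\,\Phi(\mu')\ \ge\ \mathbb E_{\theta\sim\mu}\mathrm{KL}(\mathbf P_\theta\|\mathbf P_\mu)+m\,\mathrm{KL}(\mathbf P_\mu\|\mathbf P_\sigma).$$

Suppose that the right side is below $\alpha^2/8$. Then $\mathrm{KL}(\mathbf P_\mu\|\mathbf P_\sigma)<\alpha^2/8$, and $\mathrm{KL}(\mathbf P_{\theta_\circ}\|\mathbf P_\mu)<\alpha^2/8$ for some $\theta_\circ$. Pinsker's inequality gives $\mathrm{TV}(\mathbf P_{\theta_\circ},\mathbf P_\sigma)\le\alpha/2$. By Lemma A.3, the set
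$$N=\{\theta\in\Theta_0:D^\pi(\theta,\theta_\circ)\le K_1/n\}$$
has $\sigma(N)\ge1-\alpha$.

Let $U'$ be a spanner of $N$, so that $D_{U'}(\pi)\le4K_1/n$. Every task of $U$ belongs to the core. Its vector is therefore a combination of the vectors of $U'$ with coefficients of $\ell_1$-norm at most $m^2$. Lemma A.1(a), the triangle inequality and $\varepsilon\le1/n$ give $D_U(\pi)\le K_2/n$, where $K_2\le\kappa$ does not depend on $K$.

Since $n\le H$, it follows that $n(D_U(\pi)+1/H)\le K_2+1$. With $K=K_2+2$, this contradicts the definition of $n$. ∎

### A.3. Proofs of Section 6

**Proof of Theorem 6.1.** We use two facts from real algebraic geometry (Bochnak et al., 1998).

- *Tarski–Seidenberg.* A set defined by a first-order formula over semialgebraic sets is semialgebraic. With rational coefficients, a quantifier-free description can be computed.
- *Puiseux expansion.* A semialgebraic function of one variable is either eventually zero or equal to $(c+o(1))H^\rho$ as $H\to\infty$, with $c\ne0$ and $\rho\in\mathbb Q$.

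Apart from computability, both facts hold for globally subanalytic sets (van den Dries, 1986).

We first show that $\Gamma_H\le T\sqrt H/2$. Given $U$, let $\theta_0\in U$ have the largest optimal value, and let $\pi$ be $\delta$-optimal for it. By (2), every $\theta\in U$ satisfies
$$\Delta_\theta(\pi)\le\delta+V_{\theta_0}(\pi)-V_\theta(\pi)\le\delta+T\sqrt{D_U(\pi)}\le\delta+\frac{T\sqrt H}2\Big(D_U(\pi)+\frac1H\Big).$$
Letting $\delta\to0$ gives the claim.

For a tame family, $\Pi=\mathcal A^{|\mathcal S|T}$ is semialgebraic. The functions $V_\theta(\pi)$ and $D^\pi(\theta,\theta')$ are built from finitely many sums, products and square roots of semialgebraic functions. The quantity $\Gamma_H$ arises from them through suprema and infima over policies and $m$-tuples of tasks. It is thus a semialgebraic function of the real variable $H\ge1$. It is also nonnegative and nondecreasing.

If $\Gamma_H$ is bounded, separation is affordable and Theorem 5.1 gives case 1. Otherwise $\Gamma_H=(c+o(1))H^\rho$ with $\rho\in\mathbb Q\cap(0,1/2]$, and Theorems 4.1 and 5.1 give case 2.

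Boundedness of $\Gamma_H$ is a first-order sentence, so it is decidable. Quantifier elimination also produces a nonzero polynomial $\sum a_{ij}H^iy^j$ that vanishes on the graph of $\Gamma_H$. In case 2, two of its monomials must have the same order of growth along the graph. Hence $\rho$ is one of the finitely many positive numbers $(i-i')/(j'-j)$. It is the smallest such candidate $a/b$ for which the decidable sentence "$\exists C\ \forall H\ge1:\ \Gamma_H^{\,b}\le CH^a$" is true. ∎

**Proof of Proposition 6.2.**

(a) If the tasks of $U$ share an optimal policy, then $\gamma_H(U)=0$. Otherwise, let $\theta,\theta'\in U$ be separated at $(s,a)$. Let $\pi$ maximize the probability of reaching $s$ before step $T$ in $\theta'$, and let it play $a$ at $s$. By (2), $\ell(\theta,\theta')\ge\lambda^2/8$. By (4), $D_U(\pi)\ge\lambda^2/(32T)$. The claim follows because $\Delta_U(\pi)\le T$.

(b) Play $\pi_\theta$ for any $\theta\in U$.

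(c) Let $U'=\{\theta,\theta'\}\subseteq U$ maximize $w=\mathrm{dist}(\pi_\theta,\pi_{\theta'})$. For a policy $\pi$, let $w'$ be the larger of its distances to $\pi_\theta$ and $\pi_{\theta'}$. Then $w\le2w'$, so $\pi$ is within $3w'$ of the optimal policy of every task in $U$. Hence $\Delta_U(\pi)\le9L^2\Delta_{U'}(\pi)$, while $D_U(\pi)\ge D_{U'}(\pi)$. ∎

**Proof of Proposition 6.3.** In all three examples $T=2$. The second state records a Bernoulli reward and any side observation.

(a) Let $q=2-2\rho\in[1,2]$ and $\Theta=[-1,1]$. Set $g(\theta)=\theta$ for $\theta\ge0$ and $g(\theta)=-|\theta|^q$ for $\theta<0$. Action 1 has mean reward $1/2$. Action 2 has mean reward $1/2+g(\theta)/4$, and it also shows an independent coin of bias $1/2+\theta/4$.

If $U$ does not contain tasks of both signs, then $\gamma_H(U)=0$. Otherwise, let $w=\max U-\min U$. Action 2 has $\Delta_U\le w^q/4$ and $D_U\ge w^2/16$. Since $w^q\le H^\rho(w^2+1/H)$, we get $\Gamma_H\le4H^\rho$.

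For $U=\{\pm H^{-1/2}\}$, both actions have $\Delta_U\ge H^{-q/2}/4$ and $D_U=O(1/H)$. Hence $\Gamma_H\asymp H^\rho$.

Now let $\rho<1/2$, and consider the tasks $\pm x$ with $x=c\sqrt{(\log H)/H}$. For any algorithm, the laws $P_-$ and $P_+$ of the interaction satisfy
$$\mathrm{KL}(P_-\|P_+)\le C_0x^2H=C_0c^2\log H$$
for an absolute constant $C_0$. Let $E$ be the event that action 2 is played fewer than $H/2$ times.

- If $P_-(E)\le1/2$, the regret in task $-x$ is at least $Hx^q/16=\Omega\big(H^\rho(\log H)^{1-\rho}\big)$.
- If $P_-(E)>1/2$, data processing gives $\mathrm{KL}(P_-\|P_+)\ge\frac12\log(1/P_+(E))-\log2$. So $P_+(E)\ge\frac14H^{-2C_0c^2}$, and the regret in task $x$ is at least $xH^{1-2C_0c^2}/32$.

For a small enough constant $c$, the second bound exceeds the first for all large $H$.

(b) There are $d$ actions, and the tasks are the pairs $(i,x)\in[d]\times[0,1/4]$. In task $(i,x)$, action $i$ has mean $1/2-x$ and all other actions have mean $1/2$. Any $d-1$ tasks leave some action unpenalized, and that action is optimal for all of them.

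For $U=\{(i,1/(4\sqrt H)):i\in[d]\}$, every action has $\Delta_U=1/(4\sqrt H)$ and $D_U=O(1/H)$. Theorem 4.1 gives regret $\Omega(\sqrt H)$.

(c) Let $\Theta=\mathcal A=[0,1]$, with reward $\mathbf 1\{a=\theta\}$. If $U$ has at least two tasks, playing one of them gives $\Delta_U=1$ and $D_U=2$. So $\gamma_H(U)\le1/2$. Under the uniform prior, every algorithm almost surely collects no reward, and therefore $R_H^*(\Theta)=H$. ∎
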